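\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\len}{\operatorname{len}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\own}{\operatorname{own}}
\algnewcommand\INPUT{\item[{\textbf{Input:}}]}
\algnewcommand\RETURN{\item[{\textbf{Return:}}]}

\title{Reusing Active Sets: Stable Vertex Decompositions\\ over Submodular Base Polytopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-based methods over a combinatorial polytope produce a slowly moving sequence of fractional points. Each point must be written as a distribution over vertices before a tree, a ranking or a subset can be played. We ask how slowly this distribution can move. For every matroid of rank $r$ and every $\epsilon\in(0,1]$, we use shared randomness to assign a random base to each point $x$ of the base polytope. Element $i$ appears with probability within a factor $e^{\pm\epsilon}$ of $x_i$, and the bases assigned to $x$ and $y$ differ in $O(\epsilon^{-1}\log r)\|x-y\|_1$ elements in expectation. Guarantees of this kind were known for uniform and partition matroids. We next show that the loss in the marginals is unavoidable. On spanning trees of planar graphs, the factor in front of $\|x-y\|_1$, called the stretch, must be $\Omega(\min\{1/\epsilon,\sqrt r\})$. Our construction applies to all submodular base polytopes $B(f)$. For integral $f$ on $n$ elements with $f(E)=r$, the optimal worst-case stretch is $\min\{n,r,1/\epsilon\}$ up to a factor $O(\log^{3/2}r)$. With exact marginals it is $\Theta(\min\{n,r\})$, and its supremum over all functions on $n$ elements is exactly $n-1$.
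\end{abstract}

\section{Introduction}\label{sec:intro}

Online learning over spanning trees, rankings and subsets is usually carried out in two layers. A continuous method, such as mirror descent, maintains a point of a polytope by projecting onto it in every round. A discrete method then expresses this point as a convex combination of vertices, called an \emph{active set}, and samples the vertex to be played. The continuous layer is stable, since close points have close projections. The discrete layer comes with no such guarantee. A small step may lead to an unrelated active set, and hence to a different network or ranking. This matters whenever changing the solution has a cost.

Moondra, Mortagy and Gupta \cite{MMG} studied which combinatorial structure can be carried from one projection to the next over a submodular base polytope. They showed that tight sets can be inferred from earlier projections. Their \textsc{ReUse} tool also retains the active set, provided that the new projection stays on the same face and within the convex hull of the old vertices. These conditions can fail under arbitrarily small perturbations, and some vertices must then be replaced. This leads us to the following question:
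\begin{center}
\textit{Can active sets be chosen so that every small change in the projection\\ requires only a small change in the vertices?}
\end{center}

To make the question precise, let $B(f)$ be the base polytope of a monotone submodular function $f$ on a ground set $E$ with $n$ elements.

\begin{definition}\label{def:rounding}
Let $\epsilon\in[0,1]$. An \emph{$\epsilon$-rounding} of $B(f)$ is a family of random vertices $V(x)$, $x\in B(f)$, defined on one probability space, such that
\[
e^{-\epsilon}x_i\le \Ex\,V(x)_i\le e^{\epsilon}x_i\qquad\text{for all }x\in B(f),\ i\in E.
\]
It is \emph{exact} if $\epsilon=0$. It has \emph{stretch} $\alpha$ if $\Ex\|V(x)-V(y)\|_1\le\alpha\|x-y\|_1$ for all $x,y\in B(f)$.
\end{definition}

The law of $V(x)$ is a weighted active set, and the shared randomness says how to edit it into the active set of any other point. Such families are also called correlated samplers. On the simplex, an exact rounding of stretch $2$ underlies the metric labeling algorithm of Kleinberg and Tardos \cite{KT}. On uniform matroids, exact roundings of logarithmic stretch are known \cite{Chen,Naor}. We know of no earlier rounding for general matroids, or even for spanning trees, that combines polylogarithmic stretch with marginals accurate to a constant factor.

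\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Polytope}&\textbf{Marginals}&\textbf{Stretch}&\textbf{Reference}\\\hline\hline
Simplex&exact&$2$&\cite{KT}\\\hline
Uniform matroid&exact&$O(\log n)$, $O(\log r)$&\cite{Chen}, \cite{Naor}\\\hline
Any matroid (spanning sets)&inflated by a logarithm&logarithmic&\cite{GTW}\\\hline\hline
Any matroid&$e^{\pm\epsilon}$&$O(\epsilon^{-1}\log r)$&Theorem \ref{thm:main}\\\hline
Any base polytope&$e^{\pm\epsilon}$&$O(\epsilon^{-1}\log^{3/2}r)$&Theorem \ref{thm:main}\\\hline
Any base polytope&exact&$\min\{n-1,19r\}$&Theorem \ref{thm:exact}\\\hline
Coverage functions&$e^{\pm\epsilon}$ or exact&$\Omega(\min\{n,r,1/\epsilon\})$&Theorem \ref{thm:path}\\\hline
Planar spanning trees&$e^{\pm\epsilon}$ or exact&$\Omega(\min\{\sqrt r,1/\epsilon\})$&Theorem \ref{thm:trees}\\\hline
\end{tabular}
\caption{\small Bounds on the stretch for integral $f$, where $r=f(E)\ge2$. The last two rows are worst-case lower bounds.}
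\label{tab:results}
\end{table}

Let $f$ be integral and write $r=f(E)$, which is the rank when $f$ comes from a matroid. We prove the following (see Table \ref{tab:results}).
\begin{enumerate}[leftmargin=22pt]
\item[(i)] \textit{Stable decompositions over all base polytopes.} Every matroid has an $\epsilon$-rounding of stretch $O(\epsilon^{-1}\log r)$, whatever the number of elements. For general $f$ we lose a further factor of $O(\sqrt{\log r})$. The rounding runs the greedy algorithm in the order given by exponential clocks (Section \ref{sec:clocks}). Its analysis in Section \ref{sec:stable} has two parts.
\begin{enumerate}[leftmargin=18pt]
\item[(a)] \textsc{Calibrate}: We choose the rates of the clocks by a damped fixed-point equation, and show that the damping changes every marginal by only a small factor.
\item[(b)] \textsc{Route}: The expected movement of the vertex is bounded by the length of a flow in a graph of exchanges. We bound this length by an entropy argument.
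\end{enumerate}
Both parts rest on one inequality: the rate at which two elements are exchanged is at most the product of their marginals.

\item[(ii)] \textit{Exact marginals.} Without damping, the same construction is exact and has stretch at most $\min\{n-1,19r\}$ (Section \ref{sec:exact}). The bound $n-1$ is sharp, and the bound $19r$ is sharp up to the constant.

\item[(iii)] \textit{Limits on reuse.} In Section \ref{sec:limits} we exhibit three points of a spanning tree polytope at mutual distance $O(\sqrt r)$. However one picks a tree from the minimal face of each, two of the trees differ in $\Omega(r)$ edges. So the exact roundings known for uniform matroids have no analogue for graphic matroids, and the factor $1/\epsilon$ in (i) is necessary down to $\epsilon\approx r^{-1/2}$.
\end{enumerate}
Section \ref{sec:implications} gives consequences for iterative projections, independent sets and submodular objectives.

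\paragraph{Related work.} Swap rounding \cite{CVZ} preserves the marginals of a single point in any matroid polytope, but does not compare the outputs for two points. For sequences of points in a general matroid, the closest work is by Gupta, Talwar and Wieder \cite{GTW}. They oversample by a logarithmic factor with shared thresholds and obtain spanning sets. Buchbinder, Naor and Wajc \cite{BNW} maintain good solutions to changing submodular objectives under cardinality and partition constraints. Random perturbations are known to make a linear optimizer stable as a function of the \emph{cost vector} \cite{KV,KY}. We need stability as a function of the prescribed \emph{marginals}, and nearby marginals can require very different costs.

We borrow several ideas. Exponential clocks were used on the simplex in \cite{BNS}. That a perturbed linear optimizer can realize any interior mean is known \cite{Berthet}. The $\ell_1$-length of electrical flows is studied in oblivious routing \cite{KM}, and bounding the gradient of a random walk's density by its entropy increment is standard (see, e.g., \cite{BDKY}). Our product inequality uses the second-moment bound for ``new better than used'' lifetimes \cite{BP}. Forced reversals of long paths appear in lower bounds for dynamic graph orientation \cite{BF}.

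\section{Preliminaries}\label{sec:prelims}

\paragraph{Submodularity and Base Polytopes.} Let $f:2^E\to\R$ be monotone and submodular with $f(\emptyset)=0$. We write $S+i$ for $S\cup\{i\}$ and $f(i\mid S)=f(S+i)-f(S)$, so that $f(i\mid S)=0$ for $i\in S$. With $x(S)=\sum_{i\in S}x_i$, the base polytope is
\[
B(f)=\{x\in\R^E_{\ge0}: x(S)\le f(S)\ \forall S\subseteq E,\ x(E)=f(E)\}.
\]
An ordering of $E$ defines a \emph{greedy vertex}, whose $i$th coordinate is the marginal value of $i$ with respect to its predecessors. These are all the vertices of $B(f)$, and sorting by decreasing $c_i$ gives one that attains $\hat f(c):=\max_{x\in B(f)}\langle c,x\rangle$ \cite{Edmonds}. For $i,j\in E$, possibly equal, define
\[
\Delta_{ij}(S)=f(i\mid S)-f(i\mid S+j).
\]
This is symmetric in $i$ and $j$, lies between $0$ and $f(i\mid S)$, and vanishes if $S$ contains $i$ or $j$. Transposing two consecutive elements $i,j$ that are preceded by $S$ changes the greedy vertex by $\pm\Delta_{ij}(S)(e_i-e_j)$, where $e_i$ is the $i$th unit vector.

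\paragraph{Normalization.} Elements with $f(\{i\})=0$ can be deleted, and Definition \ref{def:rounding} is unaffected by scaling $f$. We therefore assume throughout that
\begin{equation}\label{eq:norm}
f(\{i\})>0\text{ for all }i,\qquad\text{and every nonzero marginal value }f(i\mid S)\text{ is at least }1.
\end{equation}
Integral functions need no scaling. We set $r=f(E)$ and $w=\max_if(\{i\})$. Then $1\le w\le r$, and $w=1$ for matroids. Products, quotients, powers and logarithms of vectors are taken coordinatewise.

\paragraph{Extension to the Boundary.} It suffices to construct a rounding on $\relint B(f)$, where all coordinates are positive. Indeed, random vertices form a complete metric space under $\Ex\|V-V'\|_1$, once we identify those that agree almost surely. An $\alpha$-Lipschitz map from $\relint B(f)$ to this space extends to $B(f)$ with the same constant, and the bounds on the marginals pass to the limit.

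\section{The Greedy Algorithm with Exponential Clocks}\label{sec:clocks}

Our shared randomness consists of independent exponential variables $Z_i$, $i\in E$, of mean one. Given rates $\rho\in\R^E_{>0}$, element $i$ arrives at time $T_i=Z_i/\rho_i$. Let $S_t=\{j:T_j<t\}$. Let $G(\rho)$ be the greedy vertex for the order of arrival, so that $G(\rho)_i=f(i\mid S_{T_i})$. Its mean $g=g(\rho)$ lies in $B(f)$. Define
\[
q_i(t)=\Ex f(i\mid S_t),\qquad \tau_i=\int_0^\infty q_i(t)\,dt,\qquad
W_{ij}=\rho_i\rho_j\int_0^\infty t\,\Ex\,\Delta_{ij}(S_t)\,dt .
\]
For a matroid, $\tau_i$ is the expected time at which $i$ becomes spanned. We call $W$ the \emph{exchange matrix}. Its diagonal is included in all sums below.

\begin{lemma}[Exchange matrix]\label{lem:W}
The following hold for all $\rho\in\R^E_{>0}$.
\begin{enumerate}[label=(\alph*)]
\item $g_i=\rho_i\tau_i$. As a function of $\rho$, $\tau_i$ is positive, smooth, nonincreasing in each coordinate and homogeneous of degree $-1$.
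\item $W$ is symmetric and nonnegative, $\partial\ln\tau_i/\partial\ln\rho_j=-W_{ij}/g_i$, and $\sum_jW_{ij}=g_i$.
\item $W_{ij}\le g_ig_j\min\{\tau_i/\tau_j,\ \tau_j/\tau_i\}\le g_ig_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $q_i(t)=e^{-\rho_it}\,\Ex f(i\mid S_t\setminus\{i\})$. Conditioning on $T_i$ therefore gives
\begin{equation}\label{eq:tail}
\Ex\big[G(\rho)_i\,\mathbf 1\{T_i\ge t\}\big]=\rho_i\int_t^\infty q_i(s)\,ds ,
\end{equation}
and $t=0$ yields $g_i=\rho_i\tau_i$. The function $q_i(t)$ is positive and is a linear combination of the functions $e^{-\rho(A)t}$ with $i\in A\subseteq E$. It depends only on $t\rho$, and it is nonincreasing in $t\rho$ by submodularity. The claims about $\tau_i$ follow.

(b) Symmetry and nonnegativity are inherited from $\Delta_{ij}$. Since $j$ belongs to $S_t$ with probability $1-e^{-\rho_jt}$, independently of the other elements, $\partial q_i(t)/\partial\rho_j=-t\,\Ex\,\Delta_{ij}(S_t)$. Integrating over $t$ gives the derivative of $\ln\tau_i$. The row sums follow from Euler's identity for homogeneous functions.

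(c) By \eqref{eq:norm},
\[
f(i\mid S\cup S')\le\min\{f(i\mid S),f(i\mid S')\}\le f(i\mid S)\,f(i\mid S').
\]
The set $S_{t+t'}$ is distributed as the union of independent copies of $S_t$ and $S_{t'}$, so $q_i(t+t')\le q_i(t)q_i(t')$. Hence
\[
\frac{W_{ij}}{\rho_i\rho_j}\le\int_0^\infty t\,q_i(t)\,dt=\int_0^\infty\!\!\int_0^\infty q_i(t+t')\,dt\,dt'\le\tau_i^2 .
\]
This says that $W_{ij}\le g_ig_j\tau_i/\tau_j$. The other bound follows by symmetry.
\end{proof}

Thus $P_{ij}:=W_{ij}/g_i$ is the transition matrix of a reversible Markov chain on $E$. Its stationary measure $g$ has total mass $r$. By (c), a single step from any element has density at most one with respect to $g$. This is why our bounds do not depend on $n$.

The next lemma shows that $W$ governs the movement of the random vertex itself. For $\phi\in\R^E$, define the seminorm
\[
\len_\rho(\phi)=\sum_{i,j\in E}W_{ij}\,|\phi_i-\phi_j| .
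\]

\begin{lemma}[Movement of the greedy vertex]\label{lem:move}
Let $a:[0,1]\to\R^E$ be continuously differentiable and let $\rho(s)=e^{a(s)}$. Then
\[
\Ex\|G(\rho(1))-G(\rho(0))\|_1\le\int_0^1\len_{\rho(s)}(\dot a(s))\,ds .
\]
\end{lemma}

To first order, a change of rates transposes at most one pair of consecutive elements, and $W_{ij}|\dot a_i-\dot a_j|$ is the rate at which this moves mass between $i$ and $j$. The proof is in Appendix \ref{app:clocks}.

\section{Stable Decompositions over Submodular Base Polytopes}\label{sec:stable}

It remains to choose the rates as a function of $x$. Exact marginals would require $\rho=x/\tau(\rho)$. We damp this equation slightly. For $\epsilon\in(0,1]$ set
\begin{equation}\label{eq:lambda}
\kappa=\ln(9w),\qquad \lambda=\frac{\epsilon^2}{4\kappa\ln(9r)},
\end{equation}
and let $\rho(x)$ solve
\begin{equation}\label{eq:cal}
\rho_i=x_i\,\tau_i(\rho)^{\lambda-1}\qquad\text{for all } i\in E.
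\end{equation}

\begin{algorithm}[t]\small
\caption{Stable rounding: \textsc{Clocks}$(x,\epsilon)$}\label{alg:clocks}
\begin{algorithmic}[1]
\INPUT A point $x\in\relint B(f)$, accuracy $\epsilon$, and exponential variables $(Z_i)_{i\in E}$ shared by all calls.
\State Find $\rho$ satisfying \eqref{eq:cal}. \Comment{\texttt{does not look at $Z$}}
\State Sort $E$ by increasing $Z_i/\rho_i$.
\RETURN the greedy vertex $V(x)=G(\rho)$ of this order.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Stable rounding]\label{thm:main}
For every monotone submodular $f$ satisfying \eqref{eq:norm} and every $\epsilon\in(0,1]$, Algorithm \ref{alg:clocks} defines an $\epsilon$-rounding of $B(f)$ with stretch at most
\[
\frac{12}{\epsilon}\,\ln(9r)\sqrt{\ln(9w)} .
\]
In particular, the stretch is $O(\epsilon^{-1}\log r)$ for every matroid of rank $r\ge2$.
\end{theorem}

\subsection{\textsc{Calibrate} the rates}

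We first check that $\rho(x)$ is well defined. In terms of $a=\ln\rho$, equation \eqref{eq:cal} reads
\begin{equation}\label{eq:contraction}
a=\ln x-(1-\lambda)\ln\tau(e^a).
\end{equation}
By monotonicity and homogeneity, $a\mapsto\ln\tau(e^a)$ is nonexpansive in $\ell_\infty$. So the right side of \eqref{eq:contraction} is a $(1-\lambda)$-contraction, and there is a unique solution for each $x>0$. The matrix $I-(1-\lambda)P$ is invertible. By Lemma \ref{lem:W}(b) and the implicit function theorem, the solution is smooth in $x$, and along a path of positive points it satisfies
\begin{equation}\label{eq:derivative}
\big(I-(1-\lambda)P\big)\,\dot a=\dot x/x .
\end{equation}

The marginals are $g=\rho\tau=x\tau^\lambda$, so we need to bound $|\ln\tau_i|$ for every $i$. We do this first on average, using the feasibility of $x$, and then pointwise, using Lemma \ref{lem:W}(c).

\begin{lemma}[Accuracy of the marginals]\label{lem:bias}
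For $x\in\relint B(f)$ and $\rho=\rho(x)$, we have $\lambda|\ln\tau_i|\le\epsilon$ for all $i$. Hence $e^{-\epsilon}x\le g\le e^\epsilon x$.
\end{lemma}

\begin{proof}
For $S\subseteq E$, the set $\bar S=\{i:f(i\mid S)=0\}$ satisfies $x(\bar S)\le f(\bar S)=f(S)$. Therefore
\[
r-\Ex f(S_t)\le\sum_ix_i\,\Pb\big(f(i\mid S_t)>0\big).
\]
The probability on the right is at most $q_i(t)$ by \eqref{eq:norm}, and $q_i(t)\le\tau_i/t$ because $q_i$ is nonincreasing. By \eqref{eq:tail}, the left side equals $\sum_i\rho_i\int_t^\infty q_i$, and $\int_t^\infty q_i\ge(\tau_i-wt)^+$ because $0\le q_i\le w$. Thus, for all $t>0$,
\begin{equation}\label{eq:star}
\sum_ig_i\,(1-wt/\tau_i)^+\le\sum_ix_i\min\{1,\tau_i/t\}.
\end{equation}
Subtracting both sides from $r=g(E)=x(E)$ and replacing $t$ by $1/t$ gives
\begin{equation}\label{eq:star2}
\sum_ix_i\,(1-t\tau_i)^+\le\sum_ig_i\min\{1,w/(t\tau_i)\}.
\end{equation}

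Let $\theta=\epsilon/(2\kappa)$, so that $\lambda\le\theta\le1/2$. For $c>0$,
\[
\int_0^\infty(1-t/c)^+\,\theta t^{\theta-1}dt=\frac{c^\theta}{1+\theta},\qquad
\int_0^\infty\min\{1,c/t\}\,\theta t^{\theta-1}dt=\frac{c^\theta}{1-\theta}.
\]
We integrate \eqref{eq:star} and \eqref{eq:star2} against $\theta t^{\theta-1}$. Since $\frac{1+\theta}{1-\theta}\le9^\theta$ on $[0,\frac12]$, we obtain
\begin{equation}\label{eq:moments}
\sum_ig_i\tau_i^\theta\le e^{\kappa\theta}\sum_ix_i\tau_i^\theta,\qquad
\sum_ix_i\tau_i^{-\theta}\le e^{\kappa\theta}\sum_ig_i\tau_i^{-\theta}.
\end{equation}

Consider the convex function $\psi(s)=\ln\big(\frac1r\sum_ix_i\tau_i^s\big)$. As $g=x\tau^\lambda$, we have $\psi(\lambda)=0$. By \eqref{eq:moments}, the chord of $\psi$ over $[\theta,\theta+\lambda]$ has slope at most $\kappa\theta/\lambda$, and the chord over $[-\theta,\lambda-\theta]$ has slope at least $-\kappa\theta/\lambda$. By convexity, the first bound also holds over $[\lambda,\lambda+\theta]$ and the second over $[\lambda-\theta,\lambda]$. Hence $\psi(\lambda\pm\theta)\le\kappa\theta^2/\lambda$, that is,
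\[
\sum_jg_j\tau_j^{\pm\theta}\le r\,e^{\kappa\theta^2/\lambda}.
\]

Finally, fix $i$. For either sign, Lemma \ref{lem:W}(b) and (c) give
\[
1=\sum_j\frac{W_{ij}}{g_i}\le\sum_jg_j\min\Big\{\frac{\tau_i}{\tau_j},\frac{\tau_j}{\tau_i}\Big\}\le\sum_jg_j\Big(\frac{\tau_j}{\tau_i}\Big)^{\pm\theta}.
\]
So $\tau_i^{\pm\theta}\le re^{\kappa\theta^2/\lambda}$, and $\lambda|\ln\tau_i|\le(\lambda/\theta)\ln r+\kappa\theta\le\epsilon/2+\epsilon/2$.
\end{proof}

\subsection{\textsc{Route} the perturbation}

Equation \eqref{eq:derivative} says that a change in $x_i$ spreads along a random walk which starts at $i$ and stops with probability $\lambda$ at each step. Charging for every step would cost $1/\lambda$. Most of these steps cancel, as the next lemma shows.

\begin{lemma}[Length of the flow]\label{lem:route}
Let $\rho\in\R^E_{>0}$, $\lambda\in(0,1)$ and $i\in E$. If $(I-(1-\lambda)P)\phi=e_i/g_i$, then $\len_\rho(\phi)\le4+\sqrt{2\ln r/\lambda}$.
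\end{lemma}

\begin{proof}
Call $h\in\R^E_{\ge0}$ a \emph{density} if $\sum_jg_jh_j=1$, and let $\Ent(h)=\sum_jg_jh_j\ln h_j$. Jensen's inequality gives $\Ent(h)\ge-\ln r$. The matrix $P$ maps densities to densities. Define the densities
\[
h^0=e_i/g_i,\qquad h^1=Ph^0,\qquad h=\lambda\sum_{k\ge0}(1-\lambda)^kP^kh^1 .
\]
Then $\phi=h^0+\frac{1-\lambda}\lambda h$ and $h=\lambda h^1+(1-\lambda)Ph$.

By Lemma \ref{lem:W}(c), $h^1_j=W_{ij}/(g_ig_j)\le1$, so $\Ent(h^1)\le0$. Convexity of $\Ent$ now gives $\Ent(h)\le(1-\lambda)\Ent(Ph)$, and therefore
\[
\Ent(h)-\Ent(Ph)\le-\frac{\lambda}{1-\lambda}\Ent(h)\le\frac{\lambda\ln r}{1-\lambda}.
\]
The left side equals $\sum_{j,l}W_{jl}h_l\ln\big(h_l/(Ph)_j\big)$. This is the relative entropy between the probability distributions $W_{jl}h_l$ and $W_{jl}(Ph)_j$ on pairs $(j,l)$. By Pinsker's inequality,
\[
\sum_{j,l}W_{jl}\,|h_l-(Ph)_j|\le\sqrt{\frac{2\lambda\ln r}{1-\lambda}}.
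\]
Also $Ph-h=\lambda(Ph-h^1)$, so $\sum_jg_j|(Ph)_j-h_j|\le2\lambda$. Adding the two bounds gives $\len_\rho(h)\le2\lambda+\sqrt{2\lambda\ln r/(1-\lambda)}$. Since $\len_\rho(h^0)\le2$, the lemma follows.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:main}.} Lemma \ref{lem:bias} gives the marginals. Let $x,y\in\relint B(f)$ and move along the segment $x(s)=x+s(y-x)$. At each point of the segment,
\[
\frac{\dot x}{x(s)}=\sum_i(y_i-x_i)\,\frac{g_i}{x_i(s)}\cdot\frac{e_i}{g_i},\qquad\text{where }\frac{g_i}{x_i(s)}\le e^\epsilon\le e .
\]
By \eqref{eq:derivative}, linearity and Lemma \ref{lem:route}, $\len_{\rho(s)}(\dot a)\le e\big(4+\sqrt{2\ln r/\lambda}\big)\|x-y\|_1$. By \eqref{eq:lambda}, $\sqrt{2\ln r/\lambda}\le\sqrt{8\kappa}\ln(9r)/\epsilon$. Since $\sqrt\kappa\ln(9r)/\epsilon\ge3$, the coefficient of $\|x-y\|_1$ is at most $12\sqrt\kappa\ln(9r)/\epsilon$. We conclude by Lemma \ref{lem:move} and extension to the boundary. \hfill$\square$

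\medskip
The rates can be found by iterating \eqref{eq:contraction} with sampled values of $\tau$. We give the details in Appendix \ref{app:stable}.

\begin{proposition}[Computing the rounding]\label{prop:compute}
Given $x\in\relint B(f)$, the variables $Z_i$ and $\delta\in(0,1)$, one can output the vertex $V(x)$ of Algorithm \ref{alg:clocks} with probability at least $1-\delta$. The number of evaluations of $f$ and of real operations is polynomial in $n$, $\ln(9r)$, $1/\epsilon$ and $1/\delta$.
\end{proposition}

A boundary point can be replaced by a nearby interior point, at an additive cost controlled by the stretch. The bound in Proposition \ref{prop:compute} does not depend on the distance to the boundary.

\subsection{Exact marginals}\label{sec:exact}

Let $L=\operatorname{diag}(g)-W$ be the Laplacian of the exchange matrix. By Lemma \ref{lem:W}, it is the Jacobian of $a\mapsto g(e^a)$. If we insist on $g=x$, then $L\dot a=\dot x$, so a perturbation travels as an electrical flow. The next lemma bounds the length of such a flow.

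\begin{lemma}\label{lem:electric}
For all $\rho\in\R^E_{>0}$ and $\phi\in\R^E$, we have $\len_\rho(\phi)\le\min\{n-1,19r\}\,\|L\phi\|_1$.
\end{lemma}

\begin{theorem}[Exact rounding]\label{thm:exact}
For every monotone submodular $f$ satisfying \eqref{eq:norm}, $B(f)$ has an exact rounding of stretch at most $\min\{n-1,19r\}$.
\end{theorem}

The bound $n-1$ holds because the flow crosses each level set of $\phi$ in one direction only. For the bound in terms of $r$, Lemma \ref{lem:W}(c) shows that the flow spends a bounded number of steps in any range of levels of mass at most $1/2$. Both proofs are in Appendix \ref{app:stable}.

\section{Limits on Reusing Active Sets}\label{sec:limits}

\subsection{General base polytopes}

For general submodular functions, a coverage function on a path already matches our upper bounds. The proof is in Appendix \ref{app:limits}.

\begin{theorem}[Lower bound for coverage functions]\label{thm:path}
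Let $m,K\ge2$ be integers. On the path with nodes $E=\{0,\dots,m\}$, give the edge $\{k-1,k\}$ weight $1$ if $k$ is odd and weight $K$ if $k$ is even. Let $f(S)$ be the total weight of the edges that meet $S$.
\begin{enumerate}[label=(\alph*)]
\item Every exact rounding of $B(f)$ has stretch at least $(1-1/K)(n-1)$.
\item If $K=2$ and $\epsilon\le1/(16m)$, then every $\epsilon$-rounding of $B(f)$ has stretch at least $(m-1)/4$.
\end{enumerate}
\end{theorem}

Letting $K\to\infty$ in (a) shows that $n-1$ is the best possible bound in terms of $n$. In (b) we have $n=m+1$ and $r\le2m$. So over integral functions with at most $n$ elements and $f(E)\le r$, the worst-case stretch is $\Omega(\min\{n,r,1/\epsilon\})$.

\subsection{Spanning trees}

The previous example relies on integer points of $B(f)$ that are not vertices. Matroid polytopes have no such points, so we need a different obstruction. We use parity on the triangles of a planar lattice.

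\begin{theorem}[Lower bound for spanning trees]\label{thm:trees}
For every integer $k\ge1$ there is a connected planar graph of rank $r=\frac32(k+1)(k+2)$, and there are points $x^1,x^2,x^3$ of its spanning tree polytope at pairwise $\ell_1$-distance at most $3(k+1)$, such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item If $F^c$ is a spanning tree in the minimal face of $x^c$ for $c=1,2,3$, then two of these trees differ in at least $2r/9$ edges.
\item If $\epsilon\le1/(300(k+1))$, then every $\epsilon$-rounding has stretch at least $(k+2)/18$ on these three points.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{The graph.} Let $Q=\{p\in\mathbb Z_{\ge0}^3:p_1+p_2+p_3=k\}$ and $N=|Q|=(k+1)(k+2)/2$. The nodes are a root $o$ and the pairs $(p,a)\in Q\times\{1,2,3\}$, so $r=3N$. For $b\ne a$, join $(p,a)$ to $(p,b)$, and also to $(p+e_a-e_b,b)$ if $p_b\ge1$. We call these the \emph{inner} edges. Those of the first kind form $N$ disjoint triangles, one for each $p$. There are $3k(k+1)/2$ of the second kind, which makes $6N-3(k+1)$ inner edges in total. Finally, join $o$ to every node that has fewer than four inner edges.

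Placing $(p,a)$ at $p+e_a/2$ draws the inner edges as a piece of the trihexagonal tiling. Each neighbor of $o$ has a zero coordinate and so lies on the outer face. Hence the graph is planar.

\textit{The points.} Fix $c\in\{1,2,3\}$ and a permutation $\sigma$ of $(0,1,2)$ with $\sigma_c=2$. Define the heights
\[
H(o)=-1,\qquad H(p,a)=2\langle\sigma,p\rangle+\sigma_a\in\{0,\dots,4k+2\}.
\]
Moving from $(p,a)$ to $(p,b)$ changes the height by $\sigma_b-\sigma_a$, while moving to $(p+e_a-e_b,b)$ changes it by $\sigma_a-\sigma_b$. So at most two inner edges lead down from any node, and exactly two do if the node has four inner edges. At the node $(p,c)$, they are its two edges in the triangle of $p$.

Let $\own(e)$ be the higher endpoint of an edge $e$, which we call its owner. Let $x^c$ equal $1/2$ on every inner edge, and choose its values on the root edges so that every node other than $o$ owns total weight one. If each such node picks one of the edges it owns with these probabilities, we get a spanning tree, since the picked edges lead down to $o$. Thus $x^c$ lies in the spanning tree polytope. Its root edges have total weight $3N-\frac12(6N-3(k+1))=\frac32(k+1)$. The three points agree on the inner edges, so their pairwise distances are at most $3(k+1)$.

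\textit{What the marginals force.} Keep $c$ fixed. For a spanning tree $F$, let
\[
D(F)=\sum_{e\in F}H(\own(e))-\sum_{v\ne o}H(v)=\sum_e\big(\mathbf 1_F-x^c\big)_e\,H(\own(e)).
\]
Direct $F$ towards $o$. Every node other than $o$ is the tail of exactly one edge. So $D(F)$ is the sum, over $e\in F$, of the height of the owner of $e$ minus the height of its tail. It follows that $D(F)\ge0$ and that at most $D(F)$ edges are directed upwards. A node other than $o$ that meets none of these edges owns exactly one edge of $F$.

Let $D'(F)$ be the number of edges $e\in F$ with $x^c_e=0$. Call $p\in Q$ \emph{$c$-good} for $F$ if $F$ contains exactly one of the two edges at $(p,c)$ in the triangle of $p$. The only other edge that $(p,c)$ can own is a root edge of weight zero. Hence
\begin{equation}\label{eq:good}
\#\{p\in Q:\ p\text{ is not $c$-good for }F\}\le2D(F)+D'(F).
\end{equation}

\textit{Parity.} Suppose that $p$ is $c$-good for $F^c$ for each of $c=1,2,3$. If the three trees agreed on the triangle of $p$, their common restriction would be a graph on three nodes with all degrees equal to one, which is impossible. So they disagree on some edge of this triangle, and that edge contributes $2$ to
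\[
\Sigma:=|F^1\triangle F^2|+|F^2\triangle F^3|+|F^1\triangle F^3| .
\]

For (a), note that $D$ and $D'$ extend to nonnegative affine functions on the polytope that vanish at $x^c$. They therefore vanish on its minimal face. By \eqref{eq:good} every $p$ is good for all three trees, so $\Sigma\ge2N$. One of its three terms is at least $2N/3=2r/9$.

For (b), let $F^c=V(x^c)$. Then $\|\Ex\mathbf 1_{F^c}-x^c\|_1\le2\epsilon r=6\epsilon N$, and so
\[
\Ex\big[2D(F^c)+D'(F^c)\big]\le(8k+5)\cdot6\epsilon N\le N/6 .
\]
In expectation, at least $N/2$ triangles are good for all three trees, which gives $\Ex\Sigma\ge N$. A rounding of stretch $\alpha$ has $\Ex\Sigma\le9\alpha(k+1)$. Thus $\alpha\ge(k+2)/18$.
\end{proof}

\paragraph{Discussion.} Part (a) makes no assumption on the marginals. Any method that stays on the optimal face, as the \textsc{Restrict} tool of \cite{MMG} is designed to do, can be forced to replace a constant fraction of its tree. Algorithm \ref{alg:clocks} avoids this by allowing the sampled vertex to leave the face. Memory and foresight do not help either. On the periodic sequence $x^1,x^2,x^3,x^1,\dots$, the proof applies to every three consecutive trees, and their two consecutive distances add up to at least $\Sigma/2$.

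\section{Implications for Iterative Projections}\label{sec:implications}

In this section, $V$ is the rounding of Theorem \ref{thm:main} and $\alpha$ is the bound on its stretch. The proofs are in Appendix \ref{app:implications}. We first return to the question of the introduction. Let $\Pi$ denote the Euclidean projection onto $B(f)$.

\begin{corollary}[Reusing vertices across projections]\label{cor:proj}
Let $y_1,y_2,\ldots\in\R^E$ be a fixed sequence, and let $x_t=\Pi(y_t)$ and $v_t=V(x_t)$. For every $t$ and every cost vector $c\ge0$, $\Ex\langle c,v_t\rangle$ is within a factor $e^{\pm\epsilon}$ of $\langle c,x_t\rangle$, and
\[
\Ex\|v_{t+1}-v_t\|_1\le\alpha\|x_{t+1}-x_t\|_1\le2\alpha\|y_{t+1}-y_t\|_1 .
\]
\end{corollary}

There is no condition on the size of the steps or on the faces visited. The sequence must not depend on the variables $Z_i$, which is the case for online gradient descent with full information against an oblivious adversary.

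For matroids, exact marginals become possible once the independent set polytope is shrunk slightly.

\begin{corollary}[Independent sets]\label{cor:indep}
For every matroid of rank $r\ge2$ and every $\epsilon\in(0,1]$, there are random independent sets $I(x)$, indexed by the points $x$ of its independent set polytope, such that $\Pb(i\in I(x))=e^{-\epsilon}x_i$ and $\Ex|I(x)\triangle I(y)|=O(\epsilon^{-1}\log r)\|x-y\|_1$.
\end{corollary}

Finally, the rounding retains about half of the value of every monotone submodular objective, without knowing the objective. The argument follows the classical analysis of the greedy algorithm \cite{FNW}.

\begin{corollary}[Submodular objectives]\label{cor:submod}
Let $f$ be a matroid rank function, and let $h$ be monotone and submodular with $h(\emptyset)=0$. For every $x\in B(f)$ and every random set $X$ with marginals $x$,
\[
\Ex\,h(V(x))\ge\frac{\Ex\,h(X)}{1+e^\epsilon}.
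\]
\end{corollary}

\section{Conclusion}

We showed that active sets over every submodular base polytope can be made to follow the projection with polylogarithmic overhead, if each marginal may change by a small constant factor. For integral submodular functions, we determined the trade-off between accuracy and stretch up to a factor $O(\log^{3/2}r)$. For matroids, we determined it up to $O(\log r)$ when $\epsilon\ge r^{-1/2}$. Two gaps remain. The optimal stretch of exact roundings for matroids lies between $\Omega(\sqrt r)$ and $O(r)$. We also do not know whether the logarithmic factors in Theorem \ref{thm:main} are needed when $\epsilon$ is constant.

\appendix

\section{Missing proofs in Section \ref{sec:clocks}}\label{app:clocks}

\subsection{Proof of Lemma \ref{lem:move}}

Fix $\rho$. We claim that, as $\delta=\|b\|_\infty\to0$,
\begin{equation}\label{eq:local}
\Ex\|G(\rho e^b)-G(\rho)\|_1=\len_\rho(b)+o(\delta).
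\end{equation}
The change of rates replaces $\ln T_i$ by $\ln T_i-b_i$. Call a pair $\{i,j\}$ \emph{close} if $|\ln T_i-\ln T_j|\le2\delta$. Only close pairs can change their relative order. The variables $\ln T_i$ are independent with bounded densities, so there are two distinct close pairs with probability $O(\delta^2)$.

Suppose that $\{i,j\}$ is the only close pair. Then $i$ and $j$ are consecutive. They are transposed on the event $A_{ij}$ that $\ln T_j-\ln T_i$ lies between $0$ and $b_j-b_i$, and the vertex then moves by $2\Delta_{ij}(S_{T_i}\setminus\{j\})$ in $\ell_1$. As the vertices are bounded, the left side of \eqref{eq:local} equals
\[
2\sum_{\{i,j\}}\Ex\big[\Delta_{ij}(S_{T_i}\setminus\{j\})\,\mathbf 1_{A_{ij}}\big]+O(\delta^2).
\]
Using the joint density of $T_i$ and $z=\ln T_j-\ln T_i$, the expectation for $\{i,j\}$ is the integral, over the interval between $0$ and $b_j-b_i$, of
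\[
z\mapsto\rho_i\rho_j\int_0^\infty te^z\exp(-\rho_it-\rho_jte^z)\,\Ex\,\Delta_{ij}(S_t\setminus\{i,j\})\,dt .
\]
This function is continuous. Its value at $0$ is $W_{ij}$, because $\Delta_{ij}(S)$ vanishes when $S$ contains $i$ or $j$. This proves \eqref{eq:local}.

By \eqref{eq:local} and the triangle inequality, $s\mapsto\Ex\|G(\rho(s))-G(\rho(0))\|_1$ is continuous and has upper right derivative at most $\len_{\rho(s)}(\dot a(s))$. This bound is continuous in $s$, and integrating it gives the lemma. \hfill$\square$

\section{Missing proofs in Section \ref{sec:stable}}\label{app:stable}

\subsection{Proof of Proposition \ref{prop:compute}}

For given rates, draw fresh clocks and let $Y_i=\int_0^\infty f(i\mid S_t)\,dt$. All the $Y_i$ can be computed with $O(n^2)$ evaluations, and $\Ex Y_i=\tau_i$. Given $S_t$, the set $S_{t+t'}$ is distributed as the union of $S_t$ with an independent copy of $S_{t'}$. Hence
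\[
\Ex Y_i^2=2\int_0^\infty\!\!\int_0^\infty\Ex\big[f(i\mid S_t)f(i\mid S_{t+t'})\big]\,dt\,dt'\le2\int_0^\infty\!\!\int_0^\infty q_i(t)q_i(t')\,dt\,dt'=2\tau_i^2 .
\]
So for $\xi,\delta'\in(0,1/2]$, a median of means of $O(\xi^{-2}\log(1/\delta'))$ samples estimates $\ln\tau_i$ to within $\xi$ with probability at least $1-\delta'$.

Let $\xi=\lambda\delta/(2n^2)$ and $m=\lceil\lambda^{-1}\ln(1/\xi)\rceil$. Start from $a=\ln x$ and iterate \eqref{eq:contraction} $m$ times, using such estimates with $\delta'=\delta/(2nm)$. All the estimates are accurate with probability at least $1-\delta/2$. By Lemma \ref{lem:bias}, the initial $\ell_\infty$-distance to the fixed point is at most $1/\lambda$. The final distance is then at most $(1-\lambda)^m/\lambda+\xi/\lambda\le\delta/n^2$.

The computed rates are independent of $Z$, and $\ln Z_i-\ln Z_j$ has the logistic density, which is at most $1/4$. So the remaining error reverses a given pair with probability at most $\delta/(2n^2)$. A union bound over the pairs completes the proof. \hfill$\square$

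\subsection{Proof of Lemma \ref{lem:electric}}

Number the elements so that $\phi_1\ge\dots\ge\phi_n$. For $i<j$, call $c_{ij}=W_{ij}(\phi_i-\phi_j)\ge0$ the flow on the pair $\{i,j\}$, so that $\len_\rho(\phi)=2\sum_{i<j}c_{ij}$. Let $\beta=\frac12\|L\phi\|_1$. The coordinates of $L\phi$ sum to zero, so every prefix cut carries flow at most $\beta$:
\begin{equation}\label{eq:cut}
\sum_{i\le k<j}c_{ij}=\sum_{i\le k}(L\phi)_i\le\beta .
\end{equation}
Every pair crosses one of the $n-1$ prefix cuts. Hence $\len_\rho(\phi)\le(n-1)\|L\phi\|_1$.

For the second bound, split $\{1,\dots,n\}$ from left to right into maximal intervals $J$ that either are singletons or satisfy $g(J)\le1/2$. Any two consecutive intervals have total mass more than $1/2$, so there are at most $4r+1$ intervals. By \eqref{eq:cut}, the pairs that join different intervals carry at most $4r\beta$ in total.

Consider an interval $J$ with $g(J)\le1/2$. Let $\phi^+$ and $\phi^-$ be the largest and smallest values of $\phi$ on $J$, and for $i\in J$ let $d_i=\min\{\phi^+-\phi_i,\ \phi_i-\phi^-\}$. Every $j\notin J$ has $|\phi_i-\phi_j|\ge d_i$. By Lemma \ref{lem:W}, $\sum_{j\notin J}W_{ij}\ge g_i-g_ig(J)\ge g_i/2$. The pairs that leave $J$ carry at most $2\beta$ by \eqref{eq:cut}, so
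\[
\sum_{i\in J}g_id_i\le4\beta .
\]
Now split $J$ at the value $(\phi^++\phi^-)/2$. The pairs that join the two parts carry at most $\beta$. A pair within one part has $|\phi_i-\phi_j|=|d_i-d_j|$. By Lemma \ref{lem:W}(c), such pairs carry at most
\[
\sum_{i<j\text{ in }J}g_ig_j(d_i+d_j)\le g(J)\sum_{i\in J}g_id_i\le2\beta .
\]
Altogether $\sum_{i<j}c_{ij}\le4r\beta+3(4r+1)\beta\le19r\beta$, as $r\ge1$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:exact}}

Let $U$ be the linear space spanned by the differences of points of $B(f)$. The function $\Phi(a)=\Ex\hat f(a-\ln Z)$ is convex, with gradient $g(e^a)$ and Hessian $L$.

We first show that $L$ is positive definite on $U$. Any two orderings are connected by transpositions of consecutive elements. So $U$ is spanned by the vectors $e_i-e_j$ for which $\Delta_{ij}(S)>0$ for some $S$. For these pairs $W_{ij}>0$, because $S_t=S$ has positive probability. If $\phi^\top L\phi=\frac12\sum_{i,j}W_{ij}(\phi_i-\phi_j)^2$ vanishes, then $\phi$ is therefore orthogonal to $U$.

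Let $x\in\relint B(f)$. Then $\hat f(a)-\langle a,x\rangle\ge\gamma\|a\|_2$ on $U$ for some $\gamma>0$, and $\Phi-\hat f$ is bounded. Hence $\Phi(a)-\langle a,x\rangle$ has a unique minimizer $a(x)$ on $U$. Its gradient $g(e^{a(x)})-x$ lies in $U$ and is orthogonal to $U$, so $g(e^{a(x)})=x$. By the inverse function theorem, $a(x)$ is smooth on $\relint B(f)$.

Set $V(x)=G(e^{a(x)})$, so that $\Ex V(x)=x$. Along the segment from $x$ to $y$ we have $L\dot a=y-x$. Lemmas \ref{lem:move} and \ref{lem:electric} give the stretch, and we extend $V$ to the boundary. \hfill$\square$

\section{Missing proofs in Section \ref{sec:limits}}\label{app:limits}

\subsection{Proof of Theorem \ref{thm:path}}

Let $c_k$ be the weight of the edge $\{k-1,k\}$. A point of $B(f)$ is obtained by giving a share $z_k\in[0,c_k]$ of this edge to node $k$ and the rest to node $k-1$. This is an affine bijection from the box $\prod_k[0,c_k]$ to $B(f)$, so the vertices are the points with $z_k\in\{0,c_k\}$ for all $k$. If the shares of two points differ by $d$, their $\ell_1$-distance is
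\begin{equation}\label{eq:tv}
\sum_{k=0}^m|d_k-d_{k+1}|,\qquad\text{where }d_0=d_{m+1}=0 .
\end{equation}
In particular, the distance is at least $\max_k|d_k|$. Let $x$ have all shares equal to $0$ and let $y$ have all shares equal to $1$. Then $\|x-y\|_1=2$.

(a) Since $x$ is a vertex, $V(x)=x$ almost surely. In $V(y)$, each odd share equals $1$, and each even share equals $K$ with probability $1/K$ and $0$ otherwise. Each of the $m-1$ interior terms of \eqref{eq:tv} thus has mean $2(1-1/K)$, and the two end terms have mean $1$. So $\Ex\|V(x)-V(y)\|_1\ge2m(1-1/K)$, where $m=n-1$.

(b) The means of $V(x)$ and $V(y)$ are within $\ell_1$-distance $2\epsilon r\le4\epsilon m\le1/4$ of $x$ and $y$, respectively. For odd $k$, the $k$th share is therefore $0$ in $V(x)$ with probability at least $3/4$, and $1$ in $V(y)$ with probability at least $3/4$. So the difference $d_k$ is odd with probability at least $1/2$. For even $k$, the difference is always even. Each interior term of \eqref{eq:tv} has mean at least $1/2$, which gives $\Ex\|V(x)-V(y)\|_1\ge(m-1)/2$. \hfill$\square$

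\section{Missing proofs in Section \ref{sec:implications}}\label{app:implications}

\subsection{Proof of Corollary \ref{cor:proj}}

Only the inequality $\|\Pi(y)-\Pi(y')\|_1\le2\|y-y'\|_1$ needs proof. Let $F_1,\dots,F_l$ be the level sets of $\Pi(y)-y$ in increasing order of value. Each set $A_k=F_1\cup\dots\cup F_k$ is tight at $\Pi(y)$ (\cite{Fujishige}; see also \cite[Theorem 1]{MMG}). With $A_0=\emptyset$, this gives
\[
(y-\Pi(y))_i=\frac{y(F_k)-f(A_k)+f(A_{k-1})}{|F_k|}\qquad\text{for }i\in F_k .
\]
So the continuous map $y\mapsto y-\Pi(y)$ agrees at each point with one of finitely many affine maps. The linear part of each averages over the blocks of a partition and is nonexpansive in $\ell_1$. Following a segment from $y$ to $y'$ shows that $y\mapsto y-\Pi(y)$ is nonexpansive in $\ell_1$, and the claim follows. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:indep}}

Add a set $E'$ of $r$ new elements, and consider the matroid with rank function $\min\{r,\ f(S\cap E)+|S\cap E'|\}$. Extend $x$ to a point $\bar x$ of its base polytope by giving each new element the value $1-x(E)/r$. Then $\|\bar x-\bar y\|_1\le2\|x-y\|_1$.

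Apply Theorem \ref{thm:main} to this matroid, and let $g=\Ex V(\bar x)$. For $i\in E$ let $\pi_i=e^{-\epsilon}x_i/g_i\le1$, with $0/0=0$. Take shared variables $\zeta_i$, uniform on $[0,1]$ and independent of everything else, and set
\[
I(x)=\{i\in V(\bar x)\cap E:\ \zeta_i\le\pi_i\}.
\]
This set is independent and has marginals $e^{-\epsilon}x$. Let $g'$ and $\pi'$ be the corresponding quantities for $y$. Then
\[
g_i|\pi_i-\pi_i'|\le|g_i\pi_i-g_i'\pi_i'|+|g_i-g_i'|\le|x_i-y_i|+|g_i-g_i'| .
\]
Since $\|g-g'\|_1\le\Ex|V(\bar x)\triangle V(\bar y)|\le2\alpha\|x-y\|_1$, we obtain
\[
\Ex|I(x)\triangle I(y)|\le\Ex|V(\bar x)\triangle V(\bar y)|+\sum_{i\in E}g_i|\pi_i-\pi_i'|\le(4\alpha+1)\|x-y\|_1 .
\]
This proves the corollary. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:submod}}

Fix the rates $\rho$. Let $B_k$ be the set of the first $k$ elements accepted by the greedy algorithm, and let $B=B_r$. Let $g_i^k$ be the conditional probability that $i\in B\setminus B_k$, given the first $k$ accepted elements. Spanned elements play no further role and the clocks are memoryless. So Lemma \ref{lem:W}(a), applied to the contracted matroid, gives
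\[
g_i^k=\rho_i\int_0^\infty\Ex\big[f(i\mid B_k\cup S'_t)\,\big|\,B_k\big]\,dt ,
\]
where $S'_t$ is an independent copy of $S_t$. Hence $g_i=g_i^0\ge g_i^1\ge\dots\ge g_i^r=0$. Given the first $k$ accepted elements, the mean of $g_i^k-g_i^{k+1}$ is the probability that $i$ is accepted next. By submodularity of $h$,
\[
\Ex\sum_ig_i\,h(i\mid B)\le\Ex\sum_{k=0}^{r-1}\sum_i(g_i^k-g_i^{k+1})\,h(i\mid B_k)=\Ex\sum_{k=0}^{r-1}\big(h(B_{k+1})-h(B_k)\big)=\Ex\,h(B).
\]
With $B=V(x)$ this gives $\Ex\sum_ix_ih(i\mid B)\le e^\epsilon\,\Ex h(B)$, first for $x\in\relint B(f)$ and then for all $x\in B(f)$ by continuity. Take $X$ independent of $B$. Since $h(X)\le h(B)+\sum_{i\in X}h(i\mid B)$, we conclude that $\Ex h(X)\le(1+e^\epsilon)\,\Ex h(B)$. \hfill$\square$

\end{document}
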